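# Ablation versus Correlated Additive Noise for Certified Robustness to Sparse Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies robustness to $L_0$ attacks either by ablating pixels or by adding noise to them. Levine and Feizi argued that ablation is the better choice, using experiments and a calculation for uniformly random images under independent noise. We make this comparison for arbitrary data and arbitrarily correlated noise. Our main theorem converts any additive noise into a random mask whose total variation certificate is at least as good, against every set of attacked pixels. For every classification task, the masked image carries at least as much label information as the noised image does after an independent substitution step with retention probability $1/5$. This constant depends on neither the dimension nor the alphabet. Without the substitution step the conclusion fails completely. For every $\rho$, we construct a task on which additive noise certifies all images at radius $\rho$, while no mask distribution certifies more than $1\%$ of images at radius one. Finally, for bitwise additive noise and every data distribution, uniform ablation with the same one-pixel certificate retains at least a $1-1/e$ fraction of the information about the image. This fraction is sharp.

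## Introduction

A sparse adversary changes a small number of pixels in an image, by arbitrary amounts, in order to change its classification. A certified defense proves that no such change exists. Randomized smoothing (Lecuyer et al. 2019; Cohen, Rosenfeld, and Kolter 2019) obtains this proof by classifying a randomly corrupted copy of the image. If the distribution of that copy barely changes under attack, then neither does the vote of the classifier. The design problem is to choose a corruption that hides the attack but preserves the label.

Two answers were proposed at the same time for the $L_0$ threat model. Lee et al. (2019) replace pixels by random values, which is additive noise on the finite set of pixel values. Levine and Feizi (2020a) delete pixels and tell the classifier which ones are missing. They report larger certificates, and explain this by showing that an ablated image has higher mutual information with the original. Their calculation treats one noise distribution and assumes uniformly random images. It leaves open whether ablation is superior in general, or whether a better designed noise would overtake it.

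Later work has refined both approaches, with sparsity-aware noise (Bojchevski, Klicpera, and Günnemann 2020), tighter ablation certificates (Jia et al. 2022), and structured masks (Levine and Feizi 2020b; Hammoudeh and Lowd 2024). The closest general comparison comes from information theory. A channel that acts *independently* on each pixel is dominated by independent erasures, at a rate given by its contraction coefficient (Polyanskiy and Wu 2017; see also Samorodnitsky 2016). To our knowledge, no such comparison was known for arbitrarily correlated noise. This case matters because correlations can be tailored to the data. For example, noise can preserve chosen functions of many pixels while revealing nothing about any single pixel.

In this work, we build a mask from the noise itself. We visit the pixels one at a time. We keep a pixel with a probability that measures how far its noise is from uniform, given the noise on the unvisited pixels. The difficulty is that this decision leaks information about the remaining noise, which could force us to keep more and more pixels. We design the decision so that it leaks no more, in Hellinger distance, than the noise coordinate it replaces. The loss then does not accumulate.

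We prove three results:

- Every additive noise can be replaced by a mask with no loss in its total variation certificate. The mask is at least as informative as the noise followed by a fixed amount of independent substitution (Theorem 1).
- The mutual information comparison of Levine and Feizi extends to every data distribution and every bitwise additive noise, with a sharp constant (Theorem 2).
- For classification, the substitution step cannot be removed. Additive noise can certify any prescribed radius on a task where ablation certifies almost nothing (Theorem 3).

## Preliminaries and Notation

Pixel values form a finite abelian group $\mathcal S$, such as $b$-bit strings under XOR or integers modulo $256$. Images are elements of $\mathcal S^d$. For $T\subseteq[d]$, the image $\mathrm{Ablate}(x,T)$ agrees with $x$ on $T$ and holds a NULL symbol elsewhere.

A *smoothing scheme* is a randomized map $M$ on images. For $V\subseteq[d]$, define
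$$\Delta_M(V)=\max\{\mathrm{TV}(M(x),M(x')):\ x\text{ and }x'\text{ agree outside }V\},$$
and let $\Delta_M(\rho)=\max_{|V|\le\rho}\Delta_M(V)$. For a base classifier $f$ with $c$ classes, let $p_i(x)=\Pr[f(M(x))=i]$. We say that $x$ is *certified* as class $i$ at radius $\rho$ if
$$p_i(x)-\Delta_M(\rho)>1/2.\tag{1}$$
Class $i$ then keeps a majority under every change of at most $\rho$ pixels. For uniform ablation, (1) is the certificate used in the experiments of Levine and Feizi (2020a). The *certified accuracy* is the probability that an image from the data distribution is certified as its true class.

We compare two families of schemes.

- An **ablation scheme** outputs $\mathrm{Ablate}(x,T)$. The mask $T$ may have any distribution that does not depend on $x$. Here $\Delta_T(V)=\Pr[T\cap V\ne\emptyset]$. Uniform ablation uses a uniformly random $k$-element set $T_k$.
- An **additive scheme** outputs $(A,x+Z)$. The noise $Z\in\mathcal S^d$ and the finite-valued side information $A$ may have any joint distribution that does not depend on $x$. We write $\Delta_Z$ for its function $\Delta_M$.

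Ablation is equivalent to the additive scheme with $A=T$ and with $Z$ zero on $T$ and uniform elsewhere.

The *substitution noise* $W_\kappa$ has independent coordinates. Each is set to zero with probability $\kappa$ and is otherwise uniform on $\mathcal S$. Up to reparametrization, this is the noise of Lee et al. (2019). It is always drawn independently of all other variables.

Finally, $\mathrm{BC}(P,Q)=\int\sqrt{dP\,dQ}$ denotes the Bhattacharyya coefficient. It is multiplicative over product distributions, and it satisfies
$$\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2=2-2\,\mathrm{BC},\qquad 1-\mathrm{BC}\le \mathrm{TV}\le\sqrt{2(1-\mathrm{BC})}.\tag{2}$$
We write $\langle\cdot\rangle$ for the uniform average over $\mathcal S$. A *density* is a function $\varphi\ge0$ on $\mathcal S$ with $\langle\varphi\rangle=1$.

## Ablation Scheme for Correlated Noise

We begin with a general theorem, from which guarantees on accuracy and on label information both follow. It says that every statistic of the noised image can be estimated from the ablated image, without bias and without increasing its variance.

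**Theorem 1.** *Let $(A,Z)$ be any additive scheme, and write $Y=x+Z+W_{1/5}$. There is a distribution of masks $T$, depending only on the law of $(A,Z)$, with the following properties.*

*(i) For every $V\subseteq[d]$, we have $\Delta_T(V)\le\Delta_Z(V)$.*

*(ii) For every $\mathbb R^c$-valued function $g$ there is a function $h$ such that, for every image $x$,*
$$\mathbb E\,h(\mathrm{Ablate}(x,T))=\mathbb E\,g(A,Y),\qquad \mathbb E\,\|h(\mathrm{Ablate}(x,T))\|^2\le\mathbb E\,\|g(A,Y)\|^2 .$$

Since (i) holds for each set $V$, a single mask distribution serves all radii, and also threat models such as patch attacks.

The main step is to replace one noise coordinate by a random message. The message $\bot$ will mean that the pixel is ablated.

**Lemma 1.** *To each density $\varphi$ one can assign a distribution $Q_\varphi$ on $\{\bot\}\cup(\mathcal S\times\mathbb R)$ such that:*

*(a) $\mathrm{BC}(Q_\varphi,Q_{\varphi'})\ge\langle\sqrt{\varphi\varphi'}\rangle$ for all densities $\varphi,\varphi'$.*

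*(b) $Q_\varphi(\bot)\ge\langle\sqrt\varphi\rangle^2$.*

*(c) For every $\gamma:\mathcal S\to\mathbb R^c$ there is a function $\tilde\gamma(o,s)$, with $\tilde\gamma(\bot,s)$ independent of $s$, that has the following property. For every $\varphi$ and every $s\in\mathcal S$, if $O\sim Q_\varphi$ and $\xi$ has density $\frac45+\frac15\varphi$, then*
$$\mathbb E\,\tilde\gamma(O,s)=\mathbb E\,\gamma(s+\xi),\qquad \mathbb E\,\|\tilde\gamma(O,s)\|^2\le\mathbb E\,\|\gamma(s+\xi)\|^2 .$$

*Proof.* Put $r=\sqrt\varphi-1$, so that $\langle r^2\rangle=2-2\langle\sqrt\varphi\rangle\le2$. Select each $\zeta\in\mathcal S$ with probability $\frac3{10}r(\zeta)^2/|\mathcal S|$, and output $\bot$ with the remaining probability. If $\zeta$ is selected, output $(\zeta,\lambda)$, where
$$\lambda=r(\zeta)\,e^{\Gamma}$$
and $\Gamma$ is Gaussian with mean $0$ and variance $1/2$. This defines $Q_\varphi$.

For (a), let $r'=\sqrt{\varphi'}-1$. We bound $\int(\sqrt{dQ_\varphi}-\sqrt{dQ_{\varphi'}})^2$ in two parts.

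First fix $\zeta$, and write $r,r'$ for the values at $\zeta$. Suppose that $rr'>0$, and let $u=\ln(r/r')$. The two laws of $\ln|\lambda|$ are Gaussians with Bhattacharyya coefficient $e^{-u^2/4}$. The outputs $(\zeta,\cdot)$ therefore contribute $\frac{3}{10|\mathcal S|}$ times
$$r^2+r'^2-2rr'e^{-u^2/4}\le(r-r')^2+\tfrac12rr'u^2\le\tfrac32(r-r')^2 .$$
The last step uses $(r-r')^2=4rr'\sinh^2(u/2)\ge rr'u^2$. If instead $rr'\le0$, the two measures on these outputs are mutually singular. The corresponding quantity is then $r^2+r'^2\le(r-r')^2$. Summing over $\zeta$ gives at most $\frac9{20}\langle(r-r')^2\rangle$.

Next, $\sqrt{Q_\varphi(\bot)}=\sqrt{1-0.3a^2}$, where $a=\langle r^2\rangle^{1/2}\le\sqrt2$. The squared derivative of this expression in $a$ is $0.09a^2/(1-0.3a^2)\le\frac9{20}$. By the triangle inequality, the output $\bot$ also contributes at most $\frac9{20}\langle(r-r')^2\rangle$.

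The total is at most $\langle(r-r')^2\rangle=2-2\langle\sqrt{\varphi\varphi'}\rangle$, which proves (a) by (2). Part (b) is the case $\varphi'=1$, because $Q_1$ is the point mass at $\bot$.

For (c), let $\bar\gamma=\langle\gamma\rangle$ and $\omega(\lambda)=1+2e^{-1/4}/\lambda$. Note that $\lambda\neq0$ almost surely. Define
$$\tilde\gamma(\bot,s)=\bar\gamma,\qquad \tilde\gamma((\zeta,\lambda),s)=\bar\gamma+\tfrac23\,\omega(\lambda)\,\big(\gamma(s+\zeta)-\bar\gamma\big).$$
We have $\mathbb Ee^{-\Gamma}=e^{1/4}$ and $\mathbb Ee^{-2\Gamma}=e$. Hence, given a selected $\zeta$,
$$r^2\,\mathbb E\,\omega=r^2+2r=\varphi-1,\qquad r^2\,\mathbb E\,\omega^2=r^2+4r+4\sqrt e\le r^2+4r+7 .$$
The first identity gives
$$\mathbb E\,\tilde\gamma(O,s)=\bar\gamma+\tfrac15\big\langle(\varphi-1)(\gamma(s+\cdot)-\bar\gamma)\big\rangle=\mathbb E\,\gamma(s+\xi).$$
The second gives
$$\mathbb E\,\|\tilde\gamma(O,s)-\bar\gamma\|^2\le\Big\langle\tfrac2{15}(r^2+4r+7)\,\|\gamma(s+\cdot)-\bar\gamma\|^2\Big\rangle .$$
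This is at most $\mathbb E\|\gamma(s+\xi)-\bar\gamma\|^2$, because
$$\tfrac45+\tfrac15(1+r)^2-\tfrac2{15}(r^2+4r+7)=\tfrac1{15}(r-1)^2\ge0 .$$
The means agree, so the same inequality holds for second moments about the origin. ∎

*Proof of Theorem 1.* Draw $(A,Z)$ and set $A_d=A$. Then, for $j=d,d-1,\dots,1$:

1. Let $\varphi_j$ be the conditional density of $Z_j$ given $(A_j,Z_{<j})$.
2. Draw $O_j\sim Q_{\varphi_j}$ using fresh randomness.
3. Set $A_{j-1}=(A_j,O_j)$.

The mask is $T=\{j:O_j\ne\bot\}$. The construction involves neither $x$ nor $W=W_{1/5}$.

We first prove (i). Fix $V$. Let $m_j(a,z)$ be the joint density of $(A_j,Z_{\le j})$. The reference measure is uniform in $z$, and is a product of counting and Lebesgue measures in $a$. Let $E_j$ be the event that $O_i=\bot$ for all $i\in V$ with $i>j$. This event is determined by $A_j$. Define
$$\beta_j=\mathbb E_v\int \mathbf 1_{E_j}(a)\sqrt{m_j(a,z)\,m_j(a,z+v)}\;da\,dz,$$
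where $v$ is uniform among the vectors of $\mathcal S^j$ that vanish outside $V$. Then $\beta_0=\Pr[T\cap V=\emptyset]$, and (2) gives $\beta_d\ge1-\Delta_Z(V)$. It is therefore enough to show that $\beta_{j-1}\ge\beta_j$.

Let $\bar m$ be the density of $(A_j,Z_{<j})$, and let $\varphi_{a,z}$ be the value of $\varphi_j$ at $(a,z)$. Where $\bar m=0$, take $\varphi_{a,z}=1$. For $z\in\mathcal S^{j-1}$,
$$m_j(a,(z,\zeta))=\bar m(a,z)\,\varphi_{a,z}(\zeta),\qquad m_{j-1}((a,o),z)=\bar m(a,z)\,Q_{\varphi_{a,z}}(o).$$
Thus both $\beta_j$ and $\beta_{j-1}$ have the form
$$\mathbb E_{v_{<j}}\int\mathbf 1_{E_j}(a)\sqrt{\bar m(a,z)\,\bar m(a,z+v_{<j})}\;\Phi\;da\,dz .$$
With $\varphi=\varphi_{a,z}$ and $\varphi'=\varphi_{a,z+v_{<j}}$, the factor $\Phi$ is as follows.

| | $\Phi$ in $\beta_j$ | $\Phi$ in $\beta_{j-1}$ |
|---|---|---|
| $j\notin V$ | $\langle\sqrt{\varphi\varphi'}\rangle$ | $\mathrm{BC}(Q_\varphi,Q_{\varphi'})$ |
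| $j\in V$ | $\langle\sqrt\varphi\rangle\langle\sqrt{\varphi'}\rangle$ | $\sqrt{Q_\varphi(\bot)\,Q_{\varphi'}(\bot)}$ |

The second row uses that $v_j$ is uniform and that $E_{j-1}$ requires $O_j=\bot$. In each row the right entry is at least the left entry, by Lemma 1(a) and 1(b) respectively. This proves (i).

For (ii), we construct functions $g_j(A_j,Y_{\le j};x)$ that use their last argument only through the pixels $x_i$ with $i>j$ and $O_i\ne\bot$. Start with $g_d=g$. Given $g_j$, apply Lemma 1(c) to $\gamma(\cdot)=g_j(a,(y_{<j},\cdot);x)$, and set
$$g_{j-1}((a,o),y_{<j};x)=\tilde\gamma(o,x_j).$$
This uses $x_j$ only when $o\ne\bot$.

Now fix $x$ and condition on $(A_j,Z_{<j},W_{<j})$. This determines $\gamma$ and $\varphi_j$. Conditionally, $Z_j+W_j$ has density $\frac45+\frac15\varphi_j$, and $O_j$ has law $Q_{\varphi_j}$. By Lemma 1(c), passing from $g_j$ to $g_{j-1}$ preserves the mean and does not increase the second moment.

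The final function $g_0(A_0;x)$ depends on $x$ only through $x_T$, and the law of $A_0$ does not depend on $x$. So $h=\mathbb E[g_0(A_0;x)\mid T]$ is a function of $\mathrm{Ablate}(x,T)$. Jensen's inequality completes the proof. ∎

### Consequences for Robustness Certificates

Consider any noise of the form $Z+W_\kappa$ with $\kappa\le1/5$. The next two corollaries place an ablation scheme between the retention levels $\kappa$ and $5\kappa$. It is as informative as the first and as stable as the second.

**Corollary 1.** *For every $(A,Z)$ and every $\kappa\le1/5$, there is an ablation scheme with $\Delta_T(V)\le\Delta_{Z+W_{5\kappa}}(V)$ for all $V$ that has the following property. For every base classifier on $(A,x+Z+W_\kappa)$, with votes $p_i$, there is a base classifier on ablated images whose votes satisfy*
$$1-p_i'(x)\le4\,(1-p_i(x))\qquad\text{for all }x\text{ and }i.$$
*In particular, ablation certifies $x$ at radius $\rho$ whenever $4(1-p_i(x))+\Delta_{Z+W_{5\kappa}}(\rho)<1/2$.*

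*Proof.* The sum of independent copies of $W_{5\kappa}$ and $W_{1/5}$ has the law of $W_\kappa$. So we may apply Theorem 1 to $(A,Z+W_{5\kappa})$. Let $g$ be the one-hot encoding of the base classifier, and let the new classifier output a largest coordinate of $h$. If its output is not $i$, then $\|h-e_i\|^2\ge1/2$. On the other hand,
$$\mathbb E\|h-e_i\|^2\le\mathbb E\|g-e_i\|^2=2(1-p_i(x)).$$
The claim follows from Markov's inequality. ∎

**Corollary 2.** *The same ablation scheme satisfies*
$$I\big(U;\mathrm{Ablate}(X,T)\big)\ \ge\ I\big(U;\,A,\,X+Z+W_\kappa\big)$$
*for every joint distribution of a label $U$ and an image $X$.*

*Proof.* The claim is that ablation is *less noisy* than the additive scheme. By Theorem 1 of Makur and Polyanskiy (2018), one channel is less noisy than another if and only if, for every pair of input distributions, its output distributions have at least as large a $\chi^2$-divergence. Recall that
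$$1+\chi^2(P\|Q)=\sup_g\,\big(2\,\mathbb E_Pg-\mathbb E_Qg^2\big).$$
By Theorem 1(ii), the value attained by any $g$ on the noised image is matched or exceeded by some $h$ on the ablated image. ∎

## Results without Substitution Noise

We now compare ablation with $x+Z$ itself. The outcome depends on whether we measure information about the image or accuracy on the label.

### Result on Mutual Information

Uniform ablation with $k_0$ retained pixels has $\Delta(1)=k_0/d$. We compare it with all noises that have the same one-pixel certificate.

**Theorem 2.** *Let $\mathcal S=\{0,1\}^b$ under XOR, and let $(A,Z)$ be an additive scheme with $\Delta_Z(1)\le k_0/d$, where $k_0\ge1$. For every distribution of $X$ and every $1\le k\le d$,*
$$I\big(X;\mathrm{Ablate}(X,T_k)\big)\ \ge\ \Big(1-(1-1/k_0)^k\Big)\,I(X;A,X+Z).$$
*For all positive integers $k_0$ and $k$, no larger factor is valid for all $d$.*

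At $k=k_0$ the factor is at least $1-1/e$. The proof uses the following lemma, which is derived in the appendix.

**Lemma 2.** *For XOR noise and every distribution of $X$,*
$$I(X;A,X+Z)\le\Delta_Z(1)\sum_{i=1}^dH(X_i).$$

*Proof of Theorem 2.* Write $I=I(X;A,X+Z)$, and let $F(j)=I(X;\mathrm{Ablate}(X,T_j))$. This is the average of $H(X_T)$ over sets $T$ of size $j$. Applying Lemma 2 conditionally on $X_T$ gives
$$I\le H(X_T)+\frac{k_0}d\sum_{i\notin T}H(X_i\mid X_T).$$
Averaging over $|T|=j<d$ yields $I\le F(j)+k_0\big(F(j+1)-F(j)\big)$. This is the recursion from the analysis of greedy submodular maximization (Nemhauser, Wolsey, and Fisher 1978). It rearranges to
$$I-F(j+1)\le(1-1/k_0)\,(I-F(j)),$$
and the bound follows because $F(0)=0$.

For sharpness, split the pixels into $k_0$ equal blocks. Let $X$ be constant on each block, with independent uniform values. The additive scheme that reveals one random pixel per block has $\Delta_Z(1)=k_0/d$ and determines $X$. As $d\to\infty$, the expected fraction of blocks met by $T_k$ tends to $1-(1-1/k_0)^k$. ∎

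### Result on Certified Accuracy

One might expect Theorem 2 to carry over to classification, at least up to a constant factor in the radius. It does not.

**Theorem 3.** *For all integers $\rho\ge2$ and $c\ge2$, there is a $c$-class task on binary images with $d\le c^3e^{O(\rho\log\rho)}$ pixels such that:*

*(i) Some additive scheme has $\Delta_Z(\rho)\le1/4$ and a base classifier that never errs. Its certified accuracy at radius $\rho$ is $1$.*

*(ii) Every ablation scheme, with every base classifier, has certified accuracy at most $8/c$ at radius $1$.*

The idea is that a very stable noise can still be decoded with *zero* error. A mask that omits many pixels always leaves a small chance of ambiguity, and this chance accumulates over independent blocks. The noise is built from a Hamming ball of radius slightly below half the dimension, the binary analogue of the niveau sets of Ruzsa (1991).

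*Proof.* Write $|\cdot|$ for Hamming weight, and set
$$L=512\rho,\qquad w=9L,\qquad N=16w^2,\qquad \Lambda=N/L,\qquad n=(2N)^\Lambda .$$
Let $e_1,\dots,e_N$ be the standard basis of $\mathbb F_2^N$, and put $e_a=0$ for $N<a\le2N$. Let $K$ be the $N\times n$ matrix with one column $e_{a_1}+\dots+e_{a_\Lambda}$ for each tuple $(a_1,\dots,a_\Lambda)\in[2N]^\Lambda$. The matrix $K$ is surjective, and its columns have weight at most $\Lambda$.

**The task.** A *block* is uniform among the $x\in\mathbb F_2^n$ for which $Kx$ is within distance $w$ of $\mathbf 0$ or of $\mathbf 1$. Its *bit* is $0$ or $1$ accordingly. Let $B\le(N+1)^w$ be the size of a Hamming ball of radius $w$ in $\mathbb F_2^N$. An image consists of $m=4Bc^3$ independent blocks, and its label is the sum of their bits modulo $c$. The dimension $d=mn$ satisfies the stated bound.

**The noise.** For $y\in\mathbb F_2^N$, put $S(y)=N-2|y|$ and $\psi(y)=\max(S(y)-2w,0)$. Independently in each block, draw the noise $z$ with probability proportional to $\psi(Kz)^2$. No side information is used. We always have $|Kz|<N/2-w$. The majority of the entries of $K(x+z)$ is therefore always the bit of the block, so the label is decoded without error.

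To bound $\Delta_Z$, let $y$ be uniform. The variable $S(y)$ is symmetric, with $L_2$ norm $\sqrt N=4w$. The triangle inequality gives
$$\mathbb E\,\psi(y)^2=\tfrac12\,\mathbb E\max(|S(y)|-2w,0)^2\ge\tfrac12(4w-2w)^2=N/8 .$$
Also, for any $u\in\mathbb F_2^N$,
$$\mathbb E\,(\psi(y)-\psi(y+u))^2\le\mathbb E\,(S(y)-S(y+u))^2=4|u| .$$
By (2), shifting the noise in one block by $v$ gives
$$1-\mathrm{BC}\le\frac{4|Kv|}{2\cdot N/8}\le\frac{16|v|}L .$$
Since BC is multiplicative, any shift of at most $\rho$ pixels in the whole image has $1-\mathrm{BC}\le16\rho/L=1/32$. Hence $\Delta_Z(\rho)\le1/4$, which proves (i).

**Omitted pixels can hide a bit.** Let $V\subseteq[n]$ with $|V|\ge n/8$. We claim that some $v$ supported on $V$ has $Kv$ within distance $w$ of $\mathbf 1$.

Let $C$ be the span of the columns indexed by $V$, and let $r$ be its codimension. A uniformly random column lies in $C$ with probability at least $1/8$. A uniform $\xi\in C^\perp$ is uniform on some set of $r$ coordinates. Fourier inversion therefore gives
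$$\frac18\le\mathbb E_{\xi\in C^\perp}\Big(1-\frac{|\xi|}N\Big)^\Lambda\le\mathbb E_{\xi\in C^\perp}\,e^{-|\xi|/L}\le\Big(\frac{1+e^{-1/L}}2\Big)^r\le e^{-r/(4L)} .$$
Thus $r\le4L\ln8<w$. The quotient $\mathbb F_2^N/C$ is spanned by $r$ standard basis vectors, so $\mathbf 1$ is within distance $r$ of $C$. This proves the claim.

**A fixed mask.** Call $T$ *light* if $|T|\le3d/4$. Fix a light mask. It omits at least $n/8$ pixels in at least $m/7$ of the blocks. In each such block, choose $v$ as in the claim, and call the block *ambiguous* if $Kx\in\{\mathbf 0,Kv\}$. These events are independent, and each has probability $1/B$.

On an ambiguous block, the involution $x\mapsto x+v$ preserves the conditional distribution, fixes the retained pixels, and flips the bit. Condition on the retained pixels, on the set of ambiguous blocks, and on the bits of all other blocks. If there are $J$ ambiguous blocks, their bits are then $J$ independent fair coins. By Fourier inversion modulo $c$, their sum takes any given residue with probability at most $1/c+\cos^J(\pi/c)$.

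Since $1-\cos(\pi/c)\ge2/c^2$, every classifier that uses this mask has accuracy at most
$$\frac1c+\Big(1-\frac2{Bc^2}\Big)^{m/7}\le\frac1c+e^{-c}\le\frac2c.\tag{3}$$

**A random mask.** Take any ablation scheme and base classifier. Let $\tau$ be the probability that $T$ is not light. Then $\Delta_T(1)\ge\mathbb E|T|/d\ge3\tau/4$.

Let $q(x)$ be the probability that $T$ is light and the base classifier is correct on $x$. The vote for the true class is at most $\tau+q(x)$. So (1) can hold for the true class at radius one only if
$$q(x)>\frac12-\frac\tau4\ge\frac14 .$$
By (3), $\mathbb E\,q(X)\le2/c$. Markov's inequality gives (ii). ∎

## Discussion

### Comparison to Levine and Feizi (2020a)

For uniform ImageNet-sized images with $\Delta(1)\approx0.096$, that work computes $116{,}168$ bits of information for ablation and about $50{,}590$ bits for substitution noise. Lemma 2 shows that no XOR noise with the same one-pixel certificate can exceed the ablation figure. Theorem 2 removes the assumption of uniform images, at a cost of at most $e/(e-1)$.

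Theorem 3 shows that information about the image does not by itself predict certified accuracy. Theorem 1 supplies a comparison that does apply to labels. It covers the retention probability of about $0.1$ used in their calculation, combined with any correlated noise.

### Comparison to Polyanskiy and Wu (2017)

Their Propositions 15 and 16 dominate a product channel by independent erasures. Applied to the substitution step in Theorem 1, this gives a mask whose retention rate does not depend on $Z$, however stable $Z$ is. Our mask inherits the full stability of $Z$, on every set of pixels. Theorem 3 shows that their comparison has no dimension-free extension to all additive noises, even when the erasures may be correlated.

### Limitations

Theorem 1 proves that the mask and classifier exist. It does not give an efficient procedure for computing them. Corollary 1 matches the certificate at retention $5\kappa$, which can be weaker than the certificate at retention $\kappa$.

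All comparisons use certificate (1). We do not compare likelihood-ratio certificates, which can be larger when the vote is very close to one, or certificates that use the runner-up class.

The images in Theorem 3 have dimension exponential in $\rho$. We have not determined whether ablation matches every additive noise up to a factor polylogarithmic in $d$. We also do not know how far the retention probability $1/5$ can be raised if a constant loss in the certificate is allowed.

## Conclusion

We compared ablation with arbitrarily correlated additive noise as defenses against sparse attacks. For bitwise noise, uniform ablation always retains a $1-1/e$ fraction of the information about the image. Information about labels behaves differently: a suitable noise can certify any prescribed radius where ablation fails at radius one. This advantage disappears after a fixed amount of independent substitution. A single mask distribution then matches the certificate of the original noise and is at least as informative for every task.

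## Appendix: Derivation of Lemma 2

Let $t=\Delta_Z(1)$, and let $\mu$ be the probability mass function of $(A,Z)$. Fix a pixel $i$. For $u=(a,z)$ and $s\in\mathcal S$, write $u+s$ for the result of adding $s$ to $z_i$. Given a distribution $\theta$ on $\mathcal S$ with $\theta_0=\theta(0)>0$, define
$$(P\nu)(u)=\sum_s\theta(s)\,\nu(u+s).$$
We first show that every $\nu\ge0$ that is positive on the support of $\mu$ satisfies
$$\mathbb E_\mu\ln\frac{\nu}{P\nu}\le t\ln\frac1{\theta_0}.\tag{4}$$
The left side is the functional of Donsker and Varadhan (1975), and we bound it using a Metropolis chain. The case $\theta_0=1$ is trivial, so assume $\theta_0<1$.

From a state $u$ in the support of $\mu$, propose a step $s\sim\theta$. Accept it with probability $\min(1,\mu(u+s)/\mu(u))$, and otherwise take the step $0$. Let $\theta_u$ be the law of the step taken. For $s\ne0$,
$$\mu(u)\,\theta_u(s)=\theta(s)\min\big(\mu(u),\mu(u+s)\big).$$
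Since $s+s=0$, this expression is symmetric in $u$ and $u+s$. So the step preserves $\mu$. Jensen's inequality gives
$$\ln(P\nu)(u)\ge\mathbb E_{s\sim\theta_u}\ln\nu(u+s)-D(\theta_u\|\theta).$$
Averaging over $\mu$ bounds the left side of (4) by $\mathbb E_\mu D(\theta_u\|\theta)$.

Let $\sigma(u)\in[0,1-\theta_0]$ be the probability of rejection at $u$. We have $\theta_u(s)\le\theta(s)$ for $s\ne0$, so
$$D(\theta_u\|\theta)\le(\theta_0+\sigma)\ln\frac{\theta_0+\sigma}{\theta_0}\le\frac{\sigma}{1-\theta_0}\ln\frac1{\theta_0},$$
where the second inequality is convexity in $\sigma$. Averaged over $u\sim\mu$, a proposal $s\neq0$ is rejected with probability $\mathrm{TV}(\mu,\mu(\cdot+s))\le t$. Hence $\mathbb E_\mu\sigma\le(1-\theta_0)t$, which proves (4).

Now let $\tilde X$ have independent coordinates with the same marginals as $X$, and let it be independent of $(A,Z)$. The variational bound on mutual information gives
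$$I(X;A,X+Z)\le\mathbb E_{x\sim X}\,D\big((A,x+Z)\,\big\|\,(A,\tilde X+Z)\big).$$
Fix $x$ in the support of $X$. Let $P_i$ be the operator above for pixel $i$, with $\theta(s)=\Pr[X_i=x_i+s]$. Put $\nu_0=\mu$ and $\nu_i=P_i\nu_{i-1}$. Each $\nu_i$ is positive on the support of $\mu$. After shifting both distributions by $x$, the divergence becomes
$$D(\mu\|\nu_d)=\sum_{i=1}^d\mathbb E_\mu\ln\frac{\nu_{i-1}}{P_i\nu_{i-1}}\le t\sum_{i=1}^d\ln\frac1{\Pr[X_i=x_i]},$$
by (4). Averaging over $x$ gives $t\sum_iH(X_i)$. ∎
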